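\documentclass[letterpaper,11pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf On the solvability of K-SAT with random signs on bounded-degree graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider K-SAT on a fixed factor graph with $N$ variables, each belonging to at most
$K\alpha$ clauses, where only the signs of the literals are random. On a regular tree, the
recursion for the fraction of solvable realizations acquires a non-trivial fixed point at
$\alpha=O(2^K\ln K/K)$. We ask whether some way of closing the tree into a graph of large
girth turns this point into a solvability transition. For large $K$ and girth at least
$3\log_2\ln N$, we prove that none does. On every such graph the fraction of solvable
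realizations tends to $1$ as $N\to\infty$ if $\alpha\le(2^K-K^2)\ln2-3$, while on regular
graphs it tends to $0$ if $\alpha\ge2^K\ln2$. Neither randomness nor expansion is required
of the graph. For large $K$ and girth diverging at an arbitrary rate, we show that the
fraction is at least $e^{-o(N)}$ up to $\alpha=(2^K-K)\ln2-3$. At somewhat smaller densities
we obtain an explicit bound for every girth.
\end{abstract}

\maketitle

\section{Introduction}

In the K-satisfiability problem (K-SAT), $N$ Boolean variables are subject to $M$ clauses,
each of which forbids one joint value of $K$ variables. An instance has two ingredients. The
factor graph records which variables occur in which clause, and the signs record which
occurrences are negated.

In random K-SAT both ingredients are random. Achlioptas and Peres \cite{ap} proved that
solutions then exist with high probability up to $M/N=2^K\ln2-O(K)$. The threshold was
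subsequently located to within $o_K(1)$ \cite{cp}, and exactly for large $K$ \cite{dss}. These
proofs rest on second moment calculations in which the average over the graph is essential,
since it reduces a sum over pairs of assignments to an optimization over overlaps.

Krishnamurthy and Sumedha \cite{ks} kept the graph fixed and averaged over the signs alone.
Their graph is a tree of branching number $d$ with frozen leaves. They found that the
fraction of solvable realizations decays exponentially for every $d>1$, because of the
boundary. Deep inside the tree their recursion has a second transition, at a value $d_c$
beyond which contradictions can persist if the boundary condition is suitable. Later
\cite{ks2} they removed the boundary by a Bethe lattice prescription, which is heuristic for
graphs with loops, and predicted a threshold close to $2^K\ln2$ for $\alpha=(d+1)/K$. For
large $K$ this exceeds $(d_c+1)/K$ by a factor of order at least $K/\ln K$.

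A tree can, however, be closed into a regular graph of large girth in very many ways. The
rest of the graph then supplies the boundary condition for each tree-like neighbourhood.
\emph{Can the graph be wired so that the solvability transition occurs near $d_c$, or at any
rate well below the threshold of a random graph?} The tree recursion cannot decide this,
because both of its stable fixed points are available throughout the range in question.

The results we know of for arbitrary graphs stop far short of $2^K\ln2$. The local lemma
gives a solution, whatever the signs, when all degrees are at most $2^{K+1}/(e(K+1))$, and
this is asymptotically tight \cite{gst}. It corresponds to $\alpha$ of order $2^K/K^2$. For
the related problem of two-colouring hypergraphs whose edges meet in at most one vertex,
Kozik and Shabanov \cite{kozik} reach $\alpha$ of order $2^K/K$. Even on random graphs, the
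algorithm of \cite{fix} reaches only $2^K\ln K/K$. The closest work on random constraints
over a fixed graph is that of Bernshteyn, Dominik, Kaul and Mudrock \cite{bdkm} on
colourings from random covers. They locate the threshold asymptotically for graphs of
density $N^{1-o(1)}$, and within a factor $2$ for density $(\ln N)^{\omega(1)}$.

In this paper we answer the question in the negative, for large $K$ and slowly growing
girth. Suppose that all degrees are at most $K\alpha$ and that the girth $g$ exceeds a
constant depending on $K$. Our main result is that, for large $K$ and
\[
\alpha\le(2^K-K^2)\ln2-3,
\]
the fraction of realizations without a solution is at most $N\exp(-c\,2^{g/2})$, where
$c=c(K)>0$. This tends to $0$ when $g\ge3\log_2\ln N$. Hence every regular graph of such
girth has its solvability transition within $O(K^2)$ of $2^K\ln2$. The graph may be
disconnected, or have bottlenecks or any other large-scale structure.

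The paper is arranged as follows. Section \ref{sec:model} defines the model. In Section
\ref{sec:mom} we weight the solutions so that the second moment becomes a sum over branching
subgraphs. Section \ref{sec:any} bounds this sum directly, which already gives the leading
order $2^K\ln2$. Section \ref{sec:ent} obtains a sharper density from an entropy inequality,
at the price of a factor $e^{O(N/\sqrt g)}$. Section \ref{sec:large} removes this factor and
proves the main result. In Section \ref{sec:crit} we evaluate the critical values and compare
them with the tree, and Section \ref{sec:summary} discusses what remains open.

\section{The Model}
\label{sec:model}

Let $G$ be a factor graph with $N$ variables and $M$ clauses. We identify a clause $a$ with
its set of $K\ge3$ distinct variables. Variable $v$ belongs to $d_v\le d+1$ clauses, and we
put
\[
\alpha=(d+1)/K .
\]
Thus $M\le\alpha N$, with equality when $G$ is regular of degree $d+1$. The distance between
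two variables, or between two clauses, is half their distance in the factor graph.

We say that $G$ has girth at least $g$ (an integer, $g\ge2$) if every cycle contains at
least $g$ clauses. Regular graphs with $g$ of order $\ln N$ exist \cite{el}. The girth is
used only through the following fact.
\begin{itemize}
\item[(G)] Two different non-backtracking walks in the factor graph, starting at the same
node and having fewer than $g$ steps each, end at different nodes.
\end{itemize}
Indeed, otherwise their union would contain a cycle with fewer than $2g$ edges.

A realization is a choice of signs $s_{av}=\pm1$ for all $v\in a$. An assignment
$\sigma\in\{\pm1\}^N$ violates $a$ if $s_{av}\sigma_v=1$ for every $v\in a$. It is a solution
if it violates no clause. We write $Z$ for the number of solutions, $\langle\cdot\rangle$ for
the uniform average over realizations, and $P(G)$ for the fraction of realizations with
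$Z>0$. On a regular graph
\begin{equation}
P(G)\le\langle Z\rangle=\left[2(1-2^{-K})^{\alpha}\right]^N,
\label{eq:first}
\end{equation}
which decays exponentially when $\alpha\ge2^K\ln2$. Our task is to bound $P(G)$ from below.

\section{Moments of a weighted number of solutions}
\label{sec:mom}

For $0\le t<K$ let $D_t=\sum_{j>t}\binom Kj$, and define
\begin{equation}
w_a(\sigma)=1-\frac1{D_t}\sum_{S\subseteq a,\ |S|>t}\ \prod_{v\in S}s_{av}\sigma_v,
\qquad
X_t=2^{-N}\sum_\sigma\prod_a w_a(\sigma).
\label{eq:X}
\end{equation}
If $\sigma$ violates $a$, each of the $D_t$ products equals $1$, and so $w_a(\sigma)=0$.
Therefore $X_t=0$ for every realization without solutions. This is all we need, and the
weights are allowed to be negative. For $t=0$ one has $X_0=Z/\langle Z\rangle$. The case
$t=1$ is a version of the balancing of Achlioptas and Peres \cite{ap}. The case $t=2$ also
removes the pair correlations inside a clause, a condition familiar from hardness of
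approximation \cite{am}.

Call a family $L=(S_a)$ of subsets $S_a\subseteq a$ a \emph{$t$-diagram} if each $S_a$ is
either empty or of size greater than $t$, and each variable lies in an even number of the
$S_a$. The clauses of $L$ are those with $S_a\ne\emptyset$, and $|L|$ is their number.
Expanding (\ref{eq:X}) and summing over $\sigma$ gives
\[
X_t=\sum_L(-1/D_t)^{|L|}\prod_a\prod_{v\in S_a}s_{av}.
\]
Different diagrams carry different monomials in the signs, and these are orthonormal. Hence
\[
\langle X_t\rangle=1,\qquad \langle X_t^2\rangle=\Omega_t(G,D_t^{-2}),\qquad
\text{where }\ \Omega_t(G,z)=\sum_L z^{|L|},
\]
and the Cauchy--Schwarz inequality yields
\begin{equation}
P(G)\ge1/\Omega_t(G,D_t^{-2}).
\label{eq:cs}
\end{equation}

Two clauses $a,a'$ of $L$ are adjacent in $L$ if $S_a\cap S_{a'}\ne\emptyset$. Each connected
component of a diagram is itself a diagram, so $\Omega_t(G,z)\le\prod(1+z^{|L|})$, the
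product being over non-empty connected diagrams. Using $1-1/y\le\ln y$ we get
\begin{equation}
1-P(G)\le\ln\langle X_t^2\rangle\le\sum_{L\ {\rm connected}}D_t^{-2|L|}.
\label{eq:conn}
\end{equation}
The reason for taking $t\ge2$ is that the diagrams then have to branch.

\begin{lemma}
\label{lem:size}
Let $t\ge1$, let $G$ have girth at least $g$, and let $a$ be a clause of a $t$-diagram $L$.
If $2\rho<g$, at least $t^\rho$ clauses of $L$ are within distance $\rho$ of $a$ in $L$.
Moreover, the clauses of $L$ contain at least $t^{\lfloor g/2\rfloor}$ variables.
\end{lemma}

\noindent{\it Proof.} The edges $(a',v)$ with $v\in S_{a'}$ form a subgraph in which clauses
have degree greater than $t$ and variables have degree at least $2$. This subgraph contains
at least $t^{\lceil k/2\rceil}$ non-backtracking walks of $k$ steps starting at $a$. By (G)
their endpoints are distinct when $k<g$. Take $k=2\rho$ and $k=2\lfloor g/2\rfloor-1$.
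\hfill$\square$

\section{The fraction of solvable realizations for arbitrary girth}
\label{sec:any}

We begin with a bound in which all constants are explicit.

\begin{theorem}
\label{thm:any}
Let $1\le t<K$ and $\epsilon>0$. If $G$ has girth at least $g$ and
\[
\alpha\le\frac{D_t^2}{2^K}\left(\ln2-\frac{\ln K}{K-1}-\epsilon\right),
\]
then $1-P(G)\le N\exp\left(-\epsilon\,t^{\lfloor g/2\rfloor}\right)$.
\end{theorem}

\noindent{\it Proof.} For a set $A$ of clauses, let $U(A)$ be the set of their variables. A
diagram whose set of clauses is $A$ is a subset of the $K|A|$ edges at $A$ that obeys
$|U(A)|$ independent parity conditions. There are at most $2^{K|A|-|U(A)|}$ of these. With
$q=2^K/D_t^2$, Eq.~(\ref{eq:conn}) and Lemma \ref{lem:size} give
\begin{equation}
1-P(G)\le\sum_A q^{|A|}2^{-|U(A)|},
\label{eq:animals}
\end{equation}
where $A$ runs over connected sets of clauses with $|U(A)|\ge t^{\lfloor g/2\rfloor}$.

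We compare each term with the probability of a percolation cluster, as is done for lattice
animals \cite{kesten}, but we let the odds depend on what has already been found. Put
$\lambda=K^{-1/(K-1)}$. By convexity,
\begin{equation}
\lambda^j\le1-j/K\qquad(0\le j\le K-1),
\label{eq:lambda}
\end{equation}
since equality holds at both ends. Fix an order of the clauses, and grow a random set from
an initial clause $a_0$. At each step, test the first clause $a\ne a_0$ that has not yet been
tested and shares a variable with the current set. If $a$ would bring $j_a$ new variables,
add it with probability $q\lambda^{j_a}/(1+q\lambda^{j_a})$. Stop when nothing is left to
test.

Each connected set $A\ni a_0$ is produced by exactly one run, and that run has probability
\[
\pi(A)=q^{|A|-1}\lambda^{|U(A)|-K}\prod_{a\ {\rm tested}}(1+q\lambda^{j_a})^{-1}.
\]
A tested clause has at least $K-j_a$ variables in $U(A)$. By (\ref{eq:lambda}),
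\[
\sum_{a\ {\rm tested}}\lambda^{j_a}\le\frac1K\sum_a|a\cap U(A)|\le\alpha|U(A)|.
\]
It follows that
\[
q^{|A|}2^{-|U(A)|}\le q\,\pi(A)\left(\frac{e^{q\alpha}}{2\lambda}\right)^{|U(A)|}
\le q\,\pi(A)\,e^{-\epsilon|U(A)|}.
\]
Insert this in (\ref{eq:animals}) and sum over $a_0$. Since $\sum_A\pi(A)=1$ for each $a_0$,
and $qM\le q\alpha N\le N$, the theorem follows. \hfill$\square$

\medskip
For example, take $t=\lfloor K/3\rfloor$, so that $D_t\ge2^K(1-e^{-K/18})$ by Hoeffding's
inequality. For fixed $\delta>0$, large $K$ and $\alpha\le(1-\delta)2^K\ln2$, we obtain
\[
1-P(G)\le N\exp\left(-\tfrac\delta2\lfloor K/3\rfloor^{\lfloor g/2\rfloor}\right).
\]
This settles the leading order. The term $\ln K/(K-1)$ still leaves a gap in $\alpha$ that is
exponentially large in $K$. In the next two sections we reduce it to a polynomial.

\section{The second moment for large girth}
\label{sec:ent}

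Define
\[
J(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m),\qquad \psi(m)=(1+m)^K-1-Km,
\]
and, for $t=1,2$,
\begin{equation}
\gamma_K=\inf_{0<m\le1}\frac{J(m)}{\psi(m)},\qquad\alpha_t=\gamma_K\,(D_t^2-2).
\label{eq:alphat}
\end{equation}
We show in Section \ref{sec:crit} that $\alpha_t\ge(2^K-K^t)\ln2-3$ for large $K$.

\begin{lemma}
\label{lem:main}
Let $0<h<1$ and $\alpha h\le\gamma_K$. There is a constant $C=C(K,d,h)$ such that every $G$
with degrees at most $d+1$ and girth at least $g$ satisfies
\[
\ln\Omega_1\big(G,h(1-h)\big)\le CN/\sqrt g .
\]
\end{lemma}

We shall dominate $\Omega_1$ by the partition function of a ferromagnet and bound the latter
by its Bethe approximation. Ruozzi \cite{ruozzi} proved the opposite inequality for such
models. The Bethe formula has been established for Ising ferromagnets on tree-like graphs,
and for other models in suitable regimes \cite{dm,dms}. We prove the bound that we need
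directly, without assuming that the tree recursion has a unique fixed point. The argument
borrows the idea of revealing variables one at a time \cite{montanari}, and that of
controlling ferromagnetic correlations by averaging over a field \cite{chatterjee}.

\subsection{Comparison with a ferromagnet}

For $x_a=(x_v)_{v\in a}\in[-1,1]^K$ let
\[
f(x_a)=\frac1{1+h}\Big[\prod_{v\in a}(1-hx_v)+h\prod_{v\in a}(1+x_v)\Big]
=\sum_{S\subseteq a}f_{|S|}\prod_{v\in S}x_v,\qquad f_j=\frac{h+(-h)^j}{1+h}.
\]
Then $f_0=1$, $f_1=0$, and $h(1-h)\le f_j\le h$ for $j\ge2$. For $x\in\{\pm1\}^N$ let $n_+$ be
the number of coordinates equal to $1$, and put
\[
\Xi(\theta)=2^{-N}\sum_x e^{\theta n_+}\prod_af(x_a),\qquad0\le\theta\le1 .
\]
Expanding the product shows that
\begin{equation}
\Omega_1\big(G,h(1-h)\big)\le\Xi(0)\le\Xi(\theta).
\label{eq:dom}
\end{equation}

In the rest of this section $x$ has the Gibbs distribution associated with $\Xi(\theta)$. The
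symbols $\E$, $\Var$, $H$ (entropy) and $I$ (mutual information) refer to this distribution.
On $\{\pm1\}^K$, the function $f$ is a product of positive one-variable factors, multiplied
by a constant greater than $1$ when all its arguments equal $1$. Consequently the probability
that $x_u=1$, given all the other variables, is a non-decreasing function of them. It lies in
$[\kappa,1-\kappa]$ for some $\kappa=\kappa(K,d,h)\in(0,\tfrac12]$.

\subsection{The entropy}

Let $\ell=\lfloor g/2\rfloor$, and let $B=\sum_aH(x_a)-\sum_u(d_u-1)H(x_u)$ be the Bethe
entropy. We claim that
\begin{equation}
H(x)\le B+\frac{2d}{\kappa\ell}\,\Var(n_+).
\label{eq:entropy}
\end{equation}

Number the variables. For a function $Y$ of $x$, write $I_v(Y)=I(Y;x_v\,|\,x_{<v})$. The chain
rule gives $H(Y)=\sum_vI_v(Y)$, and also $H(x)=\sum_vI_v(x_v)$.

Fix $v$. For each $u$ with $\dist(u,v)<\ell$ choose a shortest path from $v$ to $u$. Assign to
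$u$ every clause containing $u$, except the last clause of that path. Thus $v$ receives $d_v$
clauses and each other such $u$ receives $d_u-1$. By (G), applied to walks of at most
$2\ell-1$ steps, no clause is assigned twice. As $I_v(x_a)\ge I_v(x_u)$ for $u\in a$,
\[
\sum_aI_v(x_a)\ge I_v(x_v)+\sum_{u:\,\dist(u,v)<\ell}(d_u-1)I_v(x_u).
\]
Summing over $v$, we find
\begin{equation}
H(x)\le B+d\sum_v\ \sum_{u:\,\dist(u,v)\ge\ell}I_v(x_u).
\label{eq:far}
\end{equation}

To estimate the last sum, fix $v$ and condition on a value of $x_{<v}$. Let $p$ be the
conditional probability that $x_v=1$, and put
\[
\iota_u=\Pr(x_u=1\,|\,x_{<v},x_v=1)-\Pr(x_u=1\,|\,x_{<v},x_v=-1),\qquad\chi=\sum_u\iota_u .
\]
Since the one-site conditional probabilities are monotone, Holley's theorem \cite{holley}
gives a coupling of the two conditional laws in which the first configuration is
coordinatewise at least the second. In this coupling the two disagree at $u$ with probability
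exactly $\iota_u\ge0$.

Suppose $1\le j\le\ell\le\dist(u,v)$. Given $x_{<v}$ and the variables at distance exactly $j$
from $v$, the law of $x_u$ does not depend on $x_v$. So $\iota_u$ is at most the probability
of a disagreement at distance $j$, and
\[
\iota_u\le\sum_{u':\,\dist(u',v)=j}\iota_{u'}.
\]
Summing over $j=1,\dots,\ell$ gives $\iota_u\le\chi/\ell$.

The mutual information of two binary variables is at most their squared correlation
coefficient, because relative entropy is at most the chi-square divergence. For $u>v$, the
indicator of $x_u=1$ has conditional variance at least $\kappa/2$, and its covariance with
the indicator of $x_v=1$ is $p(1-p)\iota_u$. For $u<v$ the information is zero. Therefore
\[
\sum_{u:\,\dist(u,v)\ge\ell}I_v(x_u)
\le\frac2\kappa\,\E\Big[p(1-p)\sum_{u:\,\dist(u,v)\ge\ell}\iota_u^2\Big]
\le\frac2{\kappa\ell}\,\E\big[p(1-p)\chi^2\big].
\]
Now $p(1-p)\chi^2$ is the conditional variance of the $v$-th increment of the martingale
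$\E[n_+|x_{\le v}]$. Its expectations thus add up to $\Var(n_+)$, and (\ref{eq:entropy})
follows from (\ref{eq:far}).

\subsection{The Bethe free energy}

Let $m_v=\E x_v$, so that $H(x_v)=\ln2-J(|m_v|)$. For every positive function $F$ on
$\{\pm1\}^K$, Jensen's inequality gives $H(x_a)+\E\ln F(x_a)\le\ln\sum_yF(y)$. Choose
$F(y)=f(y)\prod_{v\in a}(1+m_vy_v)/2$. Since $f$ is multilinear, $\sum_yF(y)=f(m_a)$, and so
\[
H(x_a)+\E\ln f(x_a)-\sum_{v\in a}H(x_v)\le\ln f(m_a)
\le h\sum_{S\subseteq a,\ |S|\ge2}\ \prod_{v\in S}|m_v|
\le\frac hK\sum_{v\in a}\psi(|m_v|).
\]
The last step uses $\prod_{v\in S}|m_v|\le|S|^{-1}\sum_{v\in S}|m_v|^{|S|}$. Summing over the
clauses and using $\alpha h\le\gamma_K$, we get
\begin{equation}
B+\sum_a\E\ln f(x_a)-N\ln2\le\sum_v\big[\alpha h\,\psi(|m_v|)-J(|m_v|)\big]\le0 .
\label{eq:bethe}
\end{equation}

We also have the identity $\ln\Xi(\theta)=H(x)+\sum_a\E\ln f(x_a)+\theta\,\E n_+-N\ln2$.
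Together with (\ref{eq:entropy}) and (\ref{eq:bethe}) it gives
\[
\ln\Xi(\theta)\le\theta N+\frac{2d}{\kappa\ell}\Var(n_+).
\]
Finally, $\Var(n_+)$ is the derivative of $\E n_+\in[0,N]$ with respect to $\theta$. Hence
some $\theta\in[0,\ell^{-1/2}]$ has $\Var(n_+)\le N\sqrt\ell$. For this $\theta$ we obtain
$\ln\Xi(\theta)\le(1+2d/\kappa)N/\sqrt\ell$. By (\ref{eq:dom}) and $\ell\ge g/3$, this proves
Lemma \ref{lem:main}. \hfill$\square$

\subsection{The exponential rate}

When $D_t>2$ we use the value $h_t=1/(D_t^2-2)$. The hypothesis $\alpha h_t\le\gamma_K$ then
reads $\alpha\le\alpha_t$. Since $D_t^2(D_t^2-3)>(D_t^2-2)^2$, we also have
\begin{equation}
h_t(1-h_t)>D_t^{-2}.
\label{eq:slack}
\end{equation}
For a given $K$ only finitely many $d$ satisfy $\alpha\le\alpha_t$, so $C$ may be taken to
depend on $K$ alone. With $t=1$, Eq.~(\ref{eq:cs}) and Lemma \ref{lem:main} give the
following.

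\begin{theorem}
\label{thm:rate}
For each $K\ge3$ there is a constant $C$ such that, if $\alpha\le\alpha_1$ and $G$ has girth
at least $g$, then $P(G)\ge\exp(-CN/\sqrt g)$.
\end{theorem}

In particular $N^{-1}\ln P(G)$, whose vanishing marks the solvable phase in \cite{ks,ks2},
tends to $0$ for $\alpha\le\alpha_1$ along every sequence of graphs with diverging girth.

\section{The fraction of solvable realizations for large girth}
\label{sec:large}

We now come to the main result.

\begin{theorem}
\label{thm:main}
For each $K\ge4$ there are constants $c>0$ and $g_0$ such that, if $\alpha\le\alpha_2$ and
$G$ has girth at least $g\ge g_0$, then
\[
1-P(G)\le N\exp\left(-c\,2^{g/2}\right).
\]
In particular, $P(G)\to1$ along any sequence of such graphs with $N\to\infty$ and
$g\ge3\log_2\ln N$.
\end{theorem}

The error in Lemma \ref{lem:main} is proportional to the size of the graph to which it is
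applied. We therefore apply it to subgraphs not much larger than the diagrams being counted.
Because a $2$-diagram branches, it lies close to a very sparse subset of itself, and few such
subgraphs are needed. This step is in the spirit of Sapozhenko's container method
\cite{sap}.

\medskip
\noindent{\it Proof.} We have $D_2\ge5$. Put $z=h_2(1-h_2)$, and define $\beta$ by
$D_2^{-2}=e^{-3\beta}z$. By (\ref{eq:slack}), $\beta>0$. Let $b=K(d+1)$, so that at most $b^j$
clauses lie within distance $j$ of a given clause. Let $C$ be the constant of Lemma
\ref{lem:main} for $h=h_2$. Choose first an integer $\rho\ge1$, and then $g_0>2\rho$, such
that
\begin{equation}
2(4\rho+1)2^{-\rho}\ln b\le\beta,\qquad CKb^{2\rho}/\sqrt{g_0}\le\beta .
\label{eq:choice}
\end{equation}

Let $L$ be a connected $2$-diagram with $|L|=n$. Fix a maximal set $Y$ of clauses of $L$ whose
mutual distances in $L$ exceed $2\rho$. It has three properties.
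\begin{itemize}
\item[(i)] $|Y|\le k:=\lfloor n2^{-\rho}\rfloor$. Indeed, the balls of radius $\rho$ in $L$
around the members of $Y$ are disjoint, and each has at least $2^\rho$ clauses by Lemma
\ref{lem:size}.
\item[(ii)] Every clause of $L$ is within distance $2\rho$ of $Y$, by maximality.
\item[(iii)] $Y$ becomes connected when members at distance at most $4\rho+1$ are joined. To
see this, follow a path in $L$ and replace each clause by a nearest member of $Y$.
\end{itemize}
Distances in $G$ are no larger than distances in $L$, so (ii) and (iii) also hold in $G$.

By (i) and (iii), walking around a spanning tree lists $Y$ as a sequence of $2k$ clauses,
with repetitions allowed, in which consecutive terms are within distance $4\rho+1$. For a
given $n$, the number of possible sets $Y$ is thus at most
\[
M\,b^{2k(4\rho+1)}\le Me^{\beta n}.
\]

Given $Y$, let $G_Y$ consist of the clauses within distance $2\rho$ of $Y$, together with
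their variables. It has at most $Knb^{2\rho}$ variables, and it inherits the bounds on degree
and girth. By (ii), $L$ is a $2$-diagram of $G_Y$, and hence also a $1$-diagram of $G_Y$. By
Lemma \ref{lem:main} and (\ref{eq:choice}), the number of diagrams $L$ of size $n$ with this
$Y$ is at most
\[
z^{-n}\,\Omega_1(G_Y,z)\le z^{-n}e^{\beta n}.
\]

The connected $2$-diagrams of size $n$ therefore contribute at most
$D_2^{-2n}z^{-n}Me^{2\beta n}=Me^{-\beta n}$ to (\ref{eq:conn}). By Lemma \ref{lem:size} there
are none with $n<2^{g/2-1}$. So
\begin{equation}
1-P(G)\le\ln\langle X_2^2\rangle\le\frac{\alpha N}{1-e^{-\beta}}\exp\left(-\beta\,2^{g/2-1}\right).
\label{eq:final}
\end{equation}
Taking $c=\beta/4$ and increasing $g_0$ if necessary completes the proof. \hfill$\square$

\medskip
The proof also estimates the number of solutions. Let $G$ be regular, with
$\alpha\le\alpha_2$, $N\to\infty$ and $g\ge3\log_2\ln N$. By (\ref{eq:final}), $X_2\to1$ in
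probability. The function $W=\prod_aw_a$ vanishes outside the set of solutions, so
$(2^NX_2)^2\le Z\sum_\sigma W(\sigma)^2$. Moreover
$\langle\sum_\sigma W(\sigma)^2\rangle=2^N(1+1/D_2)^M$. Applying Markov's inequality to this
sum and to $Z$, we find that with probability tending to $1$,
\[
\ln2-\alpha\ln\Big(1+\frac1{D_2}\Big)-o(1)\le\frac{\ln Z}N
\le\ln2-\alpha\ln\Big(1+\frac1{D_0}\Big)+o(1).
\]
The two constants differ by $O(K^22^{-K})$.

\section{Critical values and comparison with the tree}
\label{sec:crit}

\subsection{Large $K$}

\begin{lemma}
\label{lem:K}
For all sufficiently large $K$ and $t=1,2$, we have $\alpha_t\ge(2^K-K^t)\ln2-3$.
\end{lemma}

\noindent{\it Proof.} Let $\Lambda=\ln2-2^{1-K}$. We first show that
$J(m)\ge\Lambda\psi(m)/D_1$ on $(0,1]$, where $D_1=2^K-K-1$.

For $m\le0.8$ we have $J(m)\ge m^2/2$. Since $\psi(m)/m^2$ is increasing, we also have
$\psi(m)\le2(1.8)^Km^2$. This suffices for large $K$.

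Otherwise write $m=1-2\epsilon$ with $0\le\epsilon\le0.1$. Then $J(m)=\ln2-H_2(\epsilon)$,
where $H_2$ is the binary entropy, and $H_2(\epsilon)\le\epsilon\ln(e/\epsilon)$. The ratio
$\psi(m)/D_1$ is the mean of $m^j$ when $j$ is binomial$(K,\frac12)$ conditioned on $j\ge2$. It
is therefore at most the unconditioned mean $(1-\epsilon)^K$. So it is enough to check that
\begin{equation}
H_2(\epsilon)\le2^{1-K}+\Lambda\left[1-(1-\epsilon)^K\right].
\label{eq:check}
\end{equation}
For large $K$ this holds in each of three ranges.
\begin{itemize}
\item If $1/K\le\epsilon\le0.1$, the left side is below $0.33$ and the right side is above
$\Lambda(1-1/e)>0.43$.
\item If $K^{-3}\le\epsilon\le1/K$, the left side is at most $\epsilon(1+3\ln K)$ and the right
side is at least $\Lambda K\epsilon/2$.
\item If $\epsilon\le K^{-3}$, the right side is at least
$2^{1-K}+\Lambda K\epsilon(1-K^{-2})\ge2^{1-K}+\epsilon(K-1)\ln2$. Now apply
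$\epsilon\ln(e/\epsilon)\le e^{-y}+y\epsilon$ with $y=(K-1)\ln2$.
\end{itemize}
Thus $\gamma_K\ge\Lambda/D_1$. Since $D_2=D_1-\binom K2$, we have
$(D_t^2-2)/D_1\ge2^K-K^t-1-o(1)$ for $t=1,2$. Hence
$\alpha_t\ge(2^K-K^t)\ln2-\ln2-2-o(1)$, and $2+\ln2<3$. \hfill$\square$

\medskip
Lemma \ref{lem:K}, combined with Theorems \ref{thm:rate} and \ref{thm:main}, gives the
densities quoted in the abstract.

\subsection{The transition in the interior of the tree}

The recursion of \cite{ks} can be written as
\[
Q\mapsto\frac{1-r}{2-r},\qquad r=\left(\frac{1-Q^{K-1}}{1-Q^{K-1}/2}\right)^d\le e^{-dQ^{K-1}/2},
\]
and $d_c$ is the value of $d$ at which a non-zero fixed point appears. Suppose that
$d\ge e\,2^K\ln K$. At $Q=(1-1/K)/2$ we have $Q^{K-1}\ge2^{1-K}/e$, so $r\le1/K$ and the image
of $Q$ is at least $Q$. The image of $1/2$ is at most $1/2$. There is a fixed point between
these two values, and therefore $d_c=O(2^K\ln K)$.

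Theorem \ref{thm:main} gives solutions up to $d\sim K2^K\ln2$. In the whole intervening range
the non-trivial fixed point exists on the tree, yet no graph of girth at least
$3\log_2\ln N$ makes a typical realization unsolvable.

The separation is already visible at moderate $K$. The inequalities $J(m)\ge m^2/2$ and
$\psi(m)\le D_1m^2$ give $\alpha_1\ge D_1/2-1/D_1$ for every $K\ge3$. So Theorem
\ref{thm:rate} covers $d\le418$ for $K=7$ and $d\le986$ for $K=8$, whereas the values reported
in \cite{ks} are $d_c=400$ and $d_c=856$. For orientation, a numerical evaluation of
(\ref{eq:alphat}) at $K=8$ gives $\alpha_2\approx134$ and $\alpha_1\approx170$. These may be
compared with $(d_c+1)/K\approx107$ and with the first moment bound $177.1$.

\section{Summary and Discussion}
\label{sec:summary}

We have shown that, for large $K$, random signs alone fix the location of the solvability
transition on regular graphs of girth at least $3\log_2\ln N$, up to an additive $O(K^2)$. If
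the transition is defined by the exponential rate of $P(G)$, the uncertainty is $O(K)$ and
the girth may diverge arbitrarily slowly. To this accuracy the Bethe lattice prediction of
\cite{ks2} holds for each such graph individually. The proof does not construct a solution.

We have not shown that the threshold is exactly the same on all these graphs, nor that it is
sharp on each of them. The terms $K\ln2$ and $K^2\ln2$ are the cost of removing the one- and
two-variable terms from the weight (\ref{eq:X}). On random graphs the first of these costs
was avoided by letting the weights depend on the nearby signs \cite{cp,dss}. To follow that
route here one would need a substitute for the ferromagnetic comparison of Section
\ref{sec:ent}.

Some hypothesis on the girth is necessary. A group of $2^K$ clauses on the same $K$ variables
has an unsolvable realization, and a graph made of many disjoint copies of this group has
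$P(G)\to0$. We do not know whether the girth has to grow with $N$. The same copying argument
shows what is at stake. If $P(G)\to1$ held for $\alpha\le\alpha_2$ whenever the girth
diverges, however slowly, then \emph{every} realization on every graph of sufficiently large
girth would be solvable at these densities. That would be far stronger than the worst-case
bounds recalled in the Introduction, and an average over signs does not reach it.

\end{document}
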